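# THE CRITICAL DAMPING OF ADAPTIVE STEEPEST-DESCENT SCHEMES FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** *We study projected steepest descent for a variational inequality in a Hilbert space. The mapping is strongly monotone and Lipschitz continuous, with condition number $\kappa$, and need not be linear or a gradient. The step is $t$ times the short Barzilai–Borwein quotient, but may grow by at most a factor $\gamma$ per iteration. Without a limit on growth, the threshold below which every constant $t$ guarantees convergence is $(2+o(1))/\kappa^2$. For each fixed $\gamma>1$ below an absolute constant close to 1, we prove that this threshold has exact order $1/\log\kappa$. Adjusting $t$ to the observed data then gives a globally R-linearly convergent scheme that needs no constants of the mapping and never rejects a step. The absolute constants obtained are very small, so the results concern orders of magnitude.*

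**Key words:** variational inequality · steepest-descent method · adaptive step size · Barzilai–Borwein step.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Let $F:H\to H$ be $\eta$-strongly monotone and $l$-Lipschitz continuous, and put $\kappa=l/\eta$. We seek the unique point

$$p_*\in C\quad\text{such that}\quad\langle Fp_*,p_*-p\rangle\le0\quad\forall p\in C.\tag{1.1}$$

Yamada's hybrid steepest-descent method [17] solves (1.1) when $C$ is a set of common fixed points, and contains a parameter $\mu\in(0,2\eta/l^2)$. Anh [1] replaced this parameter by the computable quotient

$$\mu_k=\frac{\langle Fx^k-Fx^{k-1},x^k-x^{k-1}\rangle}{\|Fx^k-Fx^{k-1}\|^2}\in\Big[\frac\eta{l^2},\frac1\eta\Big],\tag{1.2}$$

with $\mu_k=\mu_{k-1}$ if $x^k=x^{k-1}$. For the single mapping $P_C$ and without inertia, scheme (3.29) of [1] amounts to

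$$x^{k+1}=P_C(x^k-\alpha_kFx^k)\tag{1.3}$$

with $\alpha_k=t_k\mu_k$. Its convergence is proved for $t_k\to0$ and $\sum t_k=\infty$. That proof uses only the two bounds in (1.2), and the convergence is not linear even for $F=I$. The adaptive rule has a real role only if it allows a damping $t_k$ that stays away from zero. We determine how large this damping may be.

The quotient (1.2) is the short step of Barzilai and Borwein [2]. It gives convergence on strictly convex quadratics [15], where the sharp asymptotic rate is known [18]. Dai, Liao and Li [6] treated nonsymmetric linear systems in two variables. For nonlinear equations such steps are combined with a line search [13], and without one they can cycle even on a strongly convex function [5].

For gradients of convex functions, Malitsky and Mishchenko [11, 12] showed that no line search is needed if the growth of the step is limited, and that damping alone is not enough. Zhou, Ma and Yang [19] carried this over to Barzilai–Borwein steps. These proofs telescope values of the objective function, which (1.1) does not have. The adaptive methods for monotone mappings in [10, 14, 16] alter the iteration by an averaging or reflection term. To our knowledge, it was not known whether limited growth stabilizes the plain iteration (1.3) when $F$ is not a gradient.

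We therefore consider (1.3) with

$$\alpha_k=\min\{\gamma\alpha_{k-1},\,t_k\mu_k\},\qquad 1<\gamma\le\infty,\tag{1.4}$$

where $\gamma=\infty$ is the rule of [1]. Define the *critical damping* $t^*_\gamma(\kappa)$ as the supremum of the numbers $T$ with the following property. For every constant $t_k\equiv t\in(0,T]$, the iterates converge to $p_*$ for all $H$, $C$, $x^0$, $\alpha_0>0$ and all $F$ with $l/\eta\le\kappa$. We prove that, as $\kappa\to\infty$,

$$t^*_\infty(\kappa)=\frac{2+o(1)}{\kappa^2},\qquad t^*_\gamma(\kappa)\asymp\frac1{\log\kappa}\quad(1<\gamma\le\gamma_0).\tag{1.5}$$

Here $\gamma_0>1$ is an absolute constant, and the upper implied constant depends on $\gamma$. Thus limited growth raises the safe damping from a negative power of $\kappa$ to an inverse logarithm, but no further. The logarithm can be estimated during the run, which yields a parameter-free scheme.

Section 2 lists the known facts that we use. Section 3 contains the scheme and its convergence theorem. Section 4 gives the counterexamples that complete (1.5), and an application.

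## 2. Preliminaries

Write $a_\pm=\max\{\pm a,0\}$. Let $N_C$ be the normal cone mapping of $C$, and put $M=F+N_C$. Then $M$ is maximal monotone [3] and $\eta$-strongly monotone, and $0\in Mp_*$.

**Lemma 2.1** *If $w\in Mz$ and $s>0$, there are $z'$ and $w'\in Mz'$ such that $z'=z-sw'$ and $(1+\eta s)\|w'\|\le\|w\|$.*

*Proof.* Existence is Minty's theorem [3]. The estimate follows from $\langle w-w',sw'\rangle\ge\eta s^2\|w'\|^2$. □

**Lemma 2.2** *Let finitely many pairs $(x_i,v_i)$ in $\mathbb R^d\times\mathbb R^d$ satisfy $\|x_i\|,\|v_i\|\le K$ and $\langle v_i-v_j,x_j-x_i\rangle\ge m$ for $i\ne j$, where $0<m\le4K^2$. Then there is a strongly monotone Lipschitz mapping $F$ on $\mathbb R^d$ with $Fx_i=-v_i$ and $\kappa\le64K^4/m^2$.*

*Proof.* Put $\varepsilon=m/(4K^2)$. Expanding the square shows that $x_i\mapsto x_i+\varepsilon v_i$ is $\sqrt{1-\varepsilon^2}$-Lipschitz. By Kirszbraun's theorem [7], it has an extension $G$ to $\mathbb R^d$ with the same constant. For $F=(I-G)/\varepsilon$ we may take $\eta=\varepsilon/2$ and $l=2/\varepsilon$. □

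**Lemma 2.3** (Poincaré–Miranda, see [9]) *Let $f_1,f_2$ be continuous real functions on $[a_1,b_1]\times[a_2,b_2]$. Suppose that $f_i<0$ when the $i$-th variable equals $a_i$, and $f_i>0$ when it equals $b_i$. Then $f_1$ and $f_2$ have a common zero.*

## 3. Main results

Fix

$$B=2000,\qquad A=B^2,\qquad\delta=B^{-4},\qquad\gamma_0=\sqrt{1+\delta}.$$

**Main scheme:**

St.0 Choose any $x^0\in H$, $\alpha_0>0$ and $\gamma\in(1,\gamma_0]$. Compute $x^1$ by (1.3). If $x^1=x^0$, this point solves (1.1). Otherwise set $t_1=\delta^2$ and $k=1$.

St.1 Compute $\alpha_k$ by (1.2) and (1.4), and $x^{k+1}$ by (1.3).

St.2 Set $t_{k+1}=\min\{t_k,\ \delta^2/\log(e+\alpha_k/\mu_{k+1})\}$. Increase $k$ by one and return to St.1.

We shall use the vectors

$$g_i=\frac{x^i-x^{i+1}}{\alpha_i},\qquad y_i=Fx^{i+1}-Fx^i,\qquad r_{i+1}=g_i+y_i\in Mx^{i+1}.$$

**Theorem 3.1** *Let $1<\gamma\le\gamma_0$, and let $\{x^k\}$ be generated by* (1.3)–(1.4) *with $x^1\neq x^0$. Suppose that $\delta\ge t_1\ge t_2\ge\dots\ge\underline t>0$ and*

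$$t_{k+1}\log(\alpha_k/\alpha_{k+1})\le\delta\qquad(k\ge1).\tag{3.1}$$

*Then $x^k\to p_*$ R-linearly, and*

$$\|x^k-p_*\|\le\frac{B\kappa^2t_1}{\eta\,\underline t}\,\|r_1\|\exp\Big(-\frac\eta9\sum_{i=1}^{k-1}\alpha_i\Big)\qquad(k\ge1).\tag{3.2}$$

*The conditions on $t_k$ hold*

(i) *for every constant damping $0<t\le\delta/(1+2\log\kappa)$;*

(ii) *for the main scheme, with $\underline t=\delta^2/\log(e+\kappa^2)$.*

The residual $\|r_i\|$ can jump by a large factor, but only when the step drops sharply. We show that each jump is undone before the squares of the following steps add up to a fixed multiple of the square of the step that caused it. Further jumps may occur in the meantime, so the proof is an induction on the size of the step.

In place of an objective function we use auxiliary sequences made of resolvent steps. Comparison with implicit schemes is classical in semigroup theory [8], and the role of the sum of squared steps goes back to Brézis and Lions [4].

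Assume the hypotheses of the theorem. By (1.2) and (1.4),

$$\eta\alpha_n\le t_1\le\delta,\qquad\alpha_i\ge\min\{\alpha_n,\ \underline t\,\eta/l^2\}\qquad(1\le n\le i).\tag{3.3}$$

All indices in the following lemmas are at least 1. Put

$$\pi_1=1,\quad\pi_{i+1}=(1+\eta\alpha_i/4)\pi_i,\quad E_i=\pi_i\|r_i\|^2,\quad Y_i=\sqrt{\pi_{i+1}}\,\|y_i\|.$$

Call $i$ a *drop* if $\alpha_{i+1}^2<\delta\alpha_i^2$, and *regular* otherwise.

**Lemma 3.2** *We have $\|g_i\|\le\|r_i\|$. Whenever $w\in Mz$,*

$$2\langle g_i-w,x^i-z\rangle\ge2\eta\|x^i-z\|^2-\alpha_i(\|r_i\|^2-\|g_i\|^2),\tag{3.4}$$

$$\|x^{i+1}-z\|^2\le(1-2\eta\alpha_i)\|x^i-z\|^2-2\alpha_i\langle w,x^i-z\rangle+\alpha_i^2\|r_i\|^2.\tag{3.5}$$

*If $i$ is regular, then*

$$Y_i^2\le2\delta^{-1/2}t_{i+1}(E_i-E_{i+1}).\tag{3.6}$$

*Proof.* Let $n=r_i-Fx^i\in N_C(x^i)$ and $n'=g_i-Fx^i\in N_C(x^{i+1})$. Then $\langle n,g_i\rangle\ge0\ge\langle n',g_i\rangle$. Hence $\langle r_i-g_i,g_i\rangle\ge0$, and $\|g_i\|\le\|r_i\|$.

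Since $w-Fz\in N_C(z)$, we have $\langle Fx^i-w,x^i-z\rangle\ge\eta\|x^i-z\|^2$. Also

$$\langle n',x^i-z\rangle\ge\alpha_i\langle n',g_i\rangle\ge-\alpha_i\langle r_i-g_i,g_i\rangle\ge-\tfrac12\alpha_i(\|r_i\|^2-\|g_i\|^2).$$

Adding gives (3.4). Expanding $\|x^i-z-\alpha_ig_i\|^2$ then gives (3.5).

The number $-\langle g_i,y_i\rangle$ equals $(\mu_{i+1}/\alpha_i)\|y_i\|^2$ and is at least $\eta\alpha_i\|g_i\|^2$. Thus

$$\|r_{i+1}\|^2\le(1-\eta\alpha_i)\|r_i\|^2-(\mu_{i+1}/\alpha_i-1)\|y_i\|^2.$$

For regular $i$ we have $\mu_{i+1}/\alpha_i\ge\sqrt\delta/t_{i+1}\ge2$. Multiplying by $\pi_{i+1}$ proves (3.6). □

A *companion at time $i$* is a pair $(z,w)$ with $w\in Mz$ and $\|w\|\le\|r_i\|$. Its *gap* and *level* are

$$D=\pi_i\|x^i-z\|^2,\qquad L=\pi_i\|w\|^2.$$

The *trivial* companion $(x^i,r_i)$ has gap $0$ and level $E_i$.

**Lemma 3.3** *Given a companion at time $i$, there is a companion at time $i+1$ with level $L^+\le L$ and gap*

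$$D^+\le D+2\alpha_i^2(E_i-L^+).\tag{3.7}$$

*There is also one, possibly different, with $L^+\le L$ and*

$$D^++\tfrac15\alpha_i^2(E_{i+1}-L)_+\le(\sqrt D+\alpha_iY_i)^2.\tag{3.8}$$

*Proof.* If $E_{i+1}\le L$, the trivial companion satisfies both assertions. Assume $E_{i+1}>L$. Then every point of the graph of $M$ whose level at time $i+1$ is at most $L$ is a companion. Write $\alpha=\alpha_i$, $h=\eta\alpha$ and $q=1+h/4$.

Take $z'=z-\alpha w'$ from Lemma 2.1. Then $q\|w'\|^2\le\|w\|^2$. By (3.5) for $(z',w')$,

$$\|x^{i+1}-z'\|^2\le\|x^i-z\|^2-2h\|x^i-z'\|^2+\alpha^2(\|r_i\|^2-\|w'\|^2).$$

Add $\frac h4\|x^{i+1}-z'\|^2\le\frac h2\|x^i-z'\|^2+\frac h2\alpha^2\|r_i\|^2$. Since $(1+h)\|w'\|\le\|r_i\|$, we have

$$(1+h/2)\|r_i\|^2-\|w'\|^2\le2(\|r_i\|^2-q\|w'\|^2).$$

Multiplying the sum by $\pi_i$ therefore gives (3.7).

For (3.8), take two half steps $z_1=z-\frac\alpha2w_1$ and $z_2=z_1-\frac\alpha2w_2$ from Lemma 2.1. Then $q\|w_2\|^2\le q\|w_1\|^2\le\|w\|^2$. Put $r=r_{i+1}$, $u_1=r-w_1$, $u_2=r-w_2$ and $p=x^{i+1}-z_2$. Monotonicity gives

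$$\langle u_2,p\rangle\ge\eta\|p\|^2,\qquad\langle u_1,p\rangle\ge\tfrac\alpha2\langle u_1,r-u_2\rangle.$$

As $x^i+\alpha y_i-z=p+\frac\alpha2(u_1+u_2)$, it follows that

$$\|x^i+\alpha y_i-z\|^2\ge(1+h)\|p\|^2+\tfrac{\alpha^2}2\langle u_1,r\rangle\ge q\|p\|^2+\tfrac{\alpha^2}4(\|r\|^2-\|w_1\|^2).$$

Multiply by $\pi_i$ and use $q\le5/4$ to obtain (3.8) for $(z_2,w_2)$. □

The next lemma shows that a large jump of the residual produces a companion of low level shortly afterwards.

**Lemma 3.4** *Let $k$ be a drop, let $\alpha=\alpha_k$, and let $m$ be the least index with $T:=\sum_{i=k}^{m-1}\alpha_i\ge2\alpha$. Then $\sum_{k<i<m}\alpha_i^2\le\alpha^2$. There is a companion at time $m$ for which $\Delta:=E_k-L\ge0$ and*

$$D\le36\alpha^2\Delta+8\sum_{k<i<m}\alpha_i^2(E_i-E_k)_+,\qquad\alpha_{k+1}^2(E_{k+1}-E_k)\le\delta\alpha^2\Delta.\tag{3.9}$$

*Proof.* Since $\alpha_{i+1}-\alpha_i\le\delta\alpha_i$, we have $\alpha_i\le\alpha_{k+1}+\delta\alpha\le\alpha/2$ for $k<i<m$. This proves the first assertion, and also $T\le3\alpha$.

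By homogeneity we may take $\pi_k=1$. Apply Lemma 2.1 to $(x^k,r_k)$ to get $z=x^k-Tw$ with $w\in Mz$. Put $\rho=\|r_k\|$ and $\Delta_0=\rho^2-\|w\|^2$. From $\rho\ge(1+\eta T)\|w\|$, $\eta T\le3\delta$ and $\pi_m\le1+\eta T$ we obtain

$$\Delta_0\ge\eta T\rho^2,\qquad\Delta=\rho^2-\pi_m\|w\|^2\ge\Delta_0/2.\tag{3.10}$$

We prove (3.9) for $(z,w)$. If this pair is not a companion, the trivial companion has gap $0$ and a larger $\Delta$, so it can be used instead.

Put $\tau_i=\sum_{n=k}^{i-1}\alpha_n$, $u_i=x^k-x^i$, $\xi_i=\alpha_i^2(\|r_i\|^2-\rho^2)_+$ and $\Xi=\sum_{k<i<m}\xi_i$. By (3.5) for $(x^k,r_k)$,

$$\|u_{i+1}\|^2\le(\|u_i\|+\alpha_i\rho)^2+\xi_i.$$

Use $(a+b)^2/(\tau+s)\le a^2/\tau+b^2/s$ and $\tau_i\ge\alpha$. By induction, $\|u_i\|^2/\tau_i\le\tau_i\rho^2+\Xi/\alpha$ for $k<i\le m$. Hence

$$2\langle w,u_i\rangle\le2\tau_i\rho^2+\Xi/\alpha\qquad(k\le i\le m).$$

Now sum (3.5) for $(z,w)$ over $k\le i<m$. Since $x^i-z=Tw-u_i$ and $\sum(2\alpha_i\tau_i+\alpha_i^2)=T^2$, the result is

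$$\|x^m-z\|^2\le T^2\Delta_0+(1+T/\alpha)\Xi.$$

Together with (3.10) and $1\le\pi_i\le2$ for $k\le i\le m$, this gives the first inequality in (3.9).

Write $g=g_k$, $y=y_k$ and $\vartheta=\mu_{k+1}/\alpha$. By (3.4) and $T\ge\alpha$,

$$-(\rho^2-\|g\|^2)\le2\langle g-w,w\rangle=\|g\|^2-\|w\|^2-\|g-w\|^2.$$

Thus $\|g-w\|^2\le\Delta_0$ and $\langle g-w,w\rangle\le\Delta_0/2$. Monotonicity at $x^{k+1}$ and $z$ gives

$$0\le\langle y+g-w,Tw-\alpha g\rangle\le-(T-\alpha)\vartheta\|y\|^2+T\|y\|\sqrt{\Delta_0}+(T-\alpha)\Delta_0/2.$$

If $\vartheta\le1/2$, this and $T\le2(T-\alpha)$ imply $\vartheta^2\|y\|^2\le5\Delta_0$. Moreover, $\|r_{k+1}\|^2=\|g\|^2+(1-2\vartheta)\|y\|^2$ and $\alpha_{k+1}\le\delta\vartheta\alpha$. So, for every value of $\vartheta$,

$$\alpha_{k+1}^2(\|r_{k+1}\|^2-\rho^2)\le5\delta^2\alpha^2\Delta_0.$$

Finally, $E_{k+1}-E_k=\pi_{k+1}(\|r_{k+1}\|^2-\rho^2)+\eta\alpha\rho^2/4$. By (3.10),

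$$\alpha_{k+1}^2(E_{k+1}-E_k)\le(10\delta^2+\delta/8)\alpha^2\Delta_0\le\delta\alpha^2\Delta.\qquad\square$$

**Lemma 3.5** *For every $k$ there is $j>k$ such that $E_j\le E_i$ for $k\le i\le j$ and*

$$\sum_{i=k}^{j-1}\alpha_i^2\le A\alpha_k^2,\qquad\sum_{i=k}^{j-1}\alpha_i^2(E_i-E_j)\le A\alpha_k^2(E_k-E_j).\tag{3.11}$$

We call $\{k,\dots,j-1\}$ the *block* of $k$.

*Proof.* If $k$ is regular, take $j=k+1$ and use (3.6). Let $k$ be a drop, and write $\alpha=\alpha_k$. Since $\inf\alpha_i>0$ by (3.3), we may assume inductively that every $n$ with $\alpha_n\le\alpha/2$ has a block. For a set $I$ of indices, put $|I|=\sum_{i\in I}\alpha_i^2$, and let $I_{<n}$ and $I_{\ge n}$ be its parts before $n$ and from $n$ on.

*Step 1: the choice of $j$.* Starting at $k+1$, lay blocks one after another. Call $k+1$, and the index following each block, a *node*. Let $R$ be the union of the blocks of regular nodes, and $S$ the union of the other blocks. Let $S^0$ be the set of first indices of the blocks in $S$. Stop at the first node $j$ with

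$$Z_j:=|R_{<j}|-40|S_{<j}|\ge B\alpha^2.$$

We check that this construction can be carried out. Always $\alpha_{i+1}^2-\alpha_i^2\le\delta\alpha_i^2$, and at a drop the right side can be lowered by $\alpha_i^2$. At any node $n$ already reached, summation gives

$$\alpha_n^2+|S^0_{<n}|\le\alpha_{k+1}^2+\delta(|R_{<n}|+|S_{<n}|).$$

Since $|S_{<n}|\le A|S^0_{<n}|$, it follows that

$$\alpha_n^2+\tfrac12|S^0_{<n}|\le\alpha_{k+1}^2+\delta|R_{<n}|.\tag{3.12}$$

Hence $|S_{<n}|\le2A\delta(\alpha^2+|R_{<n}|)$ and $Z_n\ge\frac12(|R_{<n}|-\alpha^2)$.

If we have not stopped at $n$, then $|R_{<n}|\le(2B+1)\alpha^2$. By (3.12), $\alpha_n\le\alpha/2$, so the next block exists. The construction ends because these sums stay bounded while $\inf\alpha_i>0$. At the end,

$$B\alpha^2\le|R|\le3B\alpha^2,\qquad|S|\le\alpha^2.$$

This proves the first inequality in (3.11). As $Z_i$ decreases within the blocks of $S$, we have $Z_i\le Z_j$ for all $k<i<j$. Equivalently,

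$$40|S_{\ge i}|\le|R_{\ge i}|.\tag{3.13}$$

*Step 2: summation over the nodes.* By the induction hypothesis, $E_n$ does not increase along the nodes, and $a_i:=E_i-E_j\ge0$ for $k<i\le j$. The sign of $\Gamma:=E_k-E_j$ is not yet known. Put

$$U=\alpha_{k+1}^2a_{k+1},\quad W=\sum_{i\in R}\alpha_i^2a_{i+1},\quad X=\sum_{i\in S}\alpha_i^2a_i,\quad V=\sum_{k<i<j}\alpha_i^2a_i,\quad\Omega=\sum_{i\in R}\alpha_iY_i.$$

For a node $n<j$, let $d_n\ge0$ be the decrease of $E$ from $n$ to the next node. Then $U=\alpha_{k+1}^2\sum_nd_n$ and $W=\sum_n|R_{<n}|d_n$. By (3.11) for the inner blocks, and by (3.12),

$$X\le A\sum_{n\in S^0}\alpha_n^2a_n\le A\sum_n(\alpha_n^2+|S^0_{<n}|)d_n\le2A(U+\delta W).$$

Likewise $\sum_{i\in R}\alpha_i^2d_i\le U+\delta W$.

For $i\in R$ put $s_i=\alpha_{k+1}^2+|R_{<i}|$. Then $\alpha_i^2\le s_i$, so

$$\sum_{i\in R}\frac{\alpha_i^2}{s_i}\le2\sum_{i\in R}\log\Big(1+\frac{\alpha_i^2}{s_i}\Big)\le2\log\frac{4B\alpha^2}{\alpha_{k+1}^2}\le\frac{22\delta}{t_{k+1}}.$$

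The last inequality is the only use of (3.1). By (3.6), $\sum_{i\in R}s_iY_i^2\le2\delta^{-1/2}t_{k+1}(U+W)$. The Cauchy–Schwarz inequality now gives $\Omega^2\le44\sqrt\delta\,(U+W)$. Consequently,

$$20X+10\Omega^2\le41AU+W/2,\qquad V\le2W+3AU.\tag{3.14}$$

*Step 3: carrying a companion to time $j$.* Consider a companion at a time $m\in(k,j)$, with gap $D$ and level $L\le E_k$. Advance it by (3.7) on $S$ and by (3.8) on $R$, obtaining gaps $D_i$ and levels $L_i$. The numbers $b_i=(E_j-L_i)_+$ do not decrease. Set

$$Q_i=D_i+\tfrac15\sum_{n\in R,\ m\le n<i}\alpha_n^2(E_{n+1}-L_n)_+.$$

For $i\in R$ we have $\sqrt{Q_{i+1}}\le\sqrt{Q_i}+\alpha_iY_i$. For $i\in S$ we have $Q_{i+1}\le Q_i+2\alpha_i^2(a_i+b_{i+1})$. Therefore

$$\sqrt{Q_j}\le\Big(D+2X+2\sum_{i\in S_{\ge m}}\alpha_i^2b_{i+1}\Big)^{1/2}+\Omega.$$

The sequence equal to $b_{i+1}$ on $S$ and to $b_i$ on $R$ is nonnegative and nondecreasing. So (3.13) and summation by parts give

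$$40\sum_{i\in S_{\ge m}}\alpha_i^2b_{i+1}\le\sum_{i\in R_{\ge m}}\alpha_i^2b_i.$$

Also $E_{i+1}-L_i\ge a_{i+1}+b_i-\Gamma_+$. Square the bound for $\sqrt{Q_j}$, using $(a+b)^2\le2a^2+2b^2$, and insert these facts and (3.14). We obtain

$$\sum_{i\in R_{\ge m}}\alpha_i^2a_{i+1}+\tfrac12|R_{\ge m}|(E_j-L)_+\le10D+3B\alpha^2\Gamma_++41AU+W/2.\tag{3.15}$$

*Step 4: two choices of the companion.* First apply (3.7) to the trivial companion at time $k$. This gives a companion at $m=k+1$ with $D\le2\alpha^2(\Gamma_++(E_j-L)_+)$. As $|R|\ge40\alpha^2$, inequality (3.15) yields

$$W\le7B\alpha^2\Gamma_++82AU.$$

Next take $m$, the companion and $\Delta$ from Lemma 3.4. Then $m<j$ and $|R_{\ge m}|\ge(B-1)\alpha^2$. By (3.9), $U\le\delta\alpha^2(\Delta+\Gamma_+)$. With (3.14) and the bound for $W$, this gives

$$\max\{V,\ 41AU+W/2\}\le\alpha^2(15B\Gamma_++\Delta).\tag{3.16}$$

Since $(E_i-E_k)_+\le a_i+\Gamma_-$, (3.9) also gives $D\le36\alpha^2\Delta+8V+8\alpha^2\Gamma_-$. Now $E_j-L=\Delta-\Gamma$, so (3.15) and (3.16) imply

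$$\tfrac12(B-1)(\Delta+\Gamma_--\Gamma_+)\le441\Delta+80\Gamma_-+1218B\Gamma_+.$$

Hence $\Delta+\Gamma_-\le5000\Gamma_+$. This excludes $\Gamma<0$, so $E_j\le E_k$. By (3.16),

$$\alpha^2\Gamma+V\le(15B+5001)\alpha^2\Gamma\le A\alpha^2\Gamma,$$

which is the second inequality in (3.11). □

*Proof of Theorem 3.1.* Partition $\{1,2,\dots\}$ into consecutive blocks. Suppose that $k$ lies in the block $\{n,\dots,j-1\}$. Then $E_n\le E_1$, and (3.11) gives

$$\alpha_k^2E_k\le\alpha_k^2E_j+A\alpha_n^2(E_n-E_j)\le A\alpha_n^2E_1.$$

By (3.3), $\alpha_n/\alpha_k\le\kappa^2t_1/\underline t$. Moreover, $\eta\|x^k-p_*\|\le\|r_k\|$ and $\pi_k\ge\exp(\frac{2\eta}9\sum_{i=1}^{k-1}\alpha_i)$. These facts prove (3.2). The convergence is R-linear because $\inf\alpha_i>0$.

It remains to check (3.1) in the two cases. We may assume $\alpha_{k+1}<\alpha_k$, so that $\alpha_{k+1}=t_{k+1}\mu_{k+1}$. In case (i), $\alpha_k/\alpha_{k+1}\le\mu_k/\mu_{k+1}\le\kappa^2$, which suffices. In case (ii),

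$$t_{k+1}\log\frac{\alpha_k}{\alpha_{k+1}}=t_{k+1}\log\frac{\alpha_k}{\mu_{k+1}}+t_{k+1}\log\frac1{t_{k+1}}\le\delta^2+\delta^2\log\delta^{-2}\le\delta.$$

The stated value of $\underline t$ follows from $\alpha_k/\mu_{k+1}\le\kappa^2$. □

**Remarks**

1. For all large $k$ we have $\alpha_k\ge\underline t\eta/l^2$. Thus the main scheme needs, asymptotically, $O(\kappa^2\log(e\kappa))$ iterations per halving of the error. If $F$ is multiplication by a complex number with real part $\eta$ and modulus $l$, no real step has a contraction factor below $\sqrt{1-\kappa^{-2}}$. So the rate is within a logarithm of the best possible for (1.3).

2. The bound (3.2) involves the steps actually taken, and $\alpha_k=\min\{\gamma^k\alpha_0,\ \min_{1\le i\le k}\gamma^{k-i}t_i\mu_i\}$. Apart from its logarithmic effect on the damping, a small quotient met early is forgotten geometrically.

## 4. Counterexamples and an application

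**Theorem 4.1** *For every finite $\gamma>1$ there is a constant $K$ with the following property. For every sufficiently small $t>0$, there are $d\le K/t^2$ and a strongly monotone Lipschitz mapping $F$ on $C=\mathbb R^d$, with $\kappa\le e^{K/t}$, for which* (1.3)–(1.4) *with $t_k\equiv t$ has a nonconstant periodic orbit.*

*Proof.* The orbit alternates between two phases. Along a spiral, the speed falls while the distance from the origin slowly increases. Along a straight ramp, the step grows by the factor $\gamma$ until the orbit overshoots onto the next spiral.

We prescribe points $x$ and velocities $v=-Fx$ in terms of a small parameter $\beta>0$. The positive constants $c,K$ depend only on $\gamma$ and may change from line to line.

*Step 1: the spiral.* The Gaussian kernel is positive definite, so there are vectors $\xi_s$, $s\in\mathbb R$, in a Hilbert space with

$$\langle\xi_s,\xi_{s'}\rangle=\exp\{\beta^2(s+s'-2(s-s')^2)\}.$$

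Put $d_i=\xi_{i+1}-\xi_i$. Then

$$\langle d_i,\xi_s\rangle=\langle\xi_i,\xi_s\rangle\big(e^{\beta^2(4(s-i)-1)}-1\big),\tag{4.1}$$

which is negative for $s\le i$ and positive for $s\ge i+1$. Let $N$ be the least integer with $(1-1/\gamma)e^{\beta^2N}\ge4$. To $\xi_i$, $0\le i<N$, assign the step $e^{\beta i}$ and the velocity $v_i=e^{-\beta i}d_i$.

Up to $O(\beta^6)$,

$$\|d_0\|^2=4\beta^2+\beta^4,\qquad\|d_1\|^2=4\beta^2+9\beta^4,\qquad\langle d_0,d_1\rangle=4\beta^2-19\beta^4.$$

Define

$$t=\frac{e^\beta\|d_0-e^{-\beta}d_1\|^2}{\langle d_0-e^{-\beta}d_1,d_0\rangle}=13\beta+O(\beta^2).$$

By continuity, every small $t>0$ arises in this way. A shift of the indices multiplies all inner products by a common factor. Hence the quotient (1.2) for $\xi_i,\xi_{i+1}$, $i\le N-2$, satisfies $t\mu=e^{\beta(i+1)}$. Since $e^\beta\le\gamma$, rule (1.4) holds along the spiral.

*Step 2: the ramp.* Let $J=\lceil1/\beta\rceil$, $\chi=\gamma e^{-\beta^2}$ and $f=\chi^J/\sum_{n=0}^J\chi^n$. Then $f\to1-1/\gamma$ and $f\|\xi_N\|\to4$ as $\beta\to0$.

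Introduce parameters $\theta\in[0,1/2]$ and $\nu\in[1/2,2]$, and put $a=\xi_{-\theta/\beta}$. Let $\lambda$ be the positive solution of

$$\|(1-f)\xi_0+\lambda a\|=f\|\xi_N\|.$$

It is continuous in $\theta$, and $2\le\lambda\le5$ for small $\beta$. Put $b=\xi_0+\lambda a$ and

$$q_{J+1}=\xi_0,\qquad q_n=q_{n+1}-\chi^{n-J}b\quad(0\le n\le J).$$

Then $q_J=-\lambda a$, each of $q_0,\dots,q_J$ is a nonpositive combination of $\xi_0$ and $a$, and $\|q_0\|=\|\xi_N\|$.

Let $\sigma=\nu te^{\beta(N-1)}$. To $q_n$, $0\le n\le J$, assign the step $\sigma\gamma^n$ and the velocity $\sigma^{-1}\chi^{-J}e^{-\beta^2n}b$. For $n<J$, the quotient (1.2) for $q_n,q_{n+1}$ is at least $\sigma\gamma^n/\beta^2$. So (1.4) holds along the ramp, with the growth limit active.

All points have norm at most $K$, and all speeds $\|v\|$ lie in $[e^{-K/\beta},1]$. Every ramp speed is at most $e^{-c/\beta}$ times every spiral speed. By (4.1) on the spiral, and by $-\langle b,q_n\rangle\ge\lambda^2\|a\|^2$ on the ramp, every pair satisfies

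$$-\langle v,x\rangle\ge c\beta\|v\|.\tag{4.2}$$

*Step 3: closing the orbit.* Let $h^-=q_0/\|q_0\|$, $h^+=\xi_N/\|\xi_N\|$ and $\omega=\langle h^-,h^+\rangle$. Call a quantity *negligible* if it is $O(e^{-c/\beta^2})$. Since $N\ge c/\beta^2$, the number $\omega$ is negligible.

Choose unit vectors $h_0,h_1,h_2$ whose pairwise inner products equal $\omega$, with indices modulo 3. Embed $\operatorname{span}\{a,\xi_0,\dots,\xi_N\}$ by three linear isometries $I_p$ with $I_ph^-=h_p$ and $I_ph^+=h_{p+1}$. Send the orthogonal complement of $\{h^-,h^+\}$ to three subspaces orthogonal to each other and to $h_0,h_1,h_2$. This needs dimension $d\le3(N+2)$, and

$$\langle I_pu,I_{p+1}u'\rangle=\langle u,h^+\rangle\langle u',h^-\rangle+O(|\omega|\,\|u\|\,\|u'\|).\tag{4.3}$$

As $I_p\xi_N=I_{p+1}q_0$, the three copies of $q_0,\dots,q_J,\xi_0,\dots,\xi_{N-1}$ form a cycle.

Two kinds of junction remain. Let $\mu'$ be the quotient (1.2) on passing from a spiral to the next ramp, and $\mu''$ the quotient on passing from $q_J$ to $\xi_0$. Both are continuous in $(\nu,\theta)$ and independent of $p$. The comparison of speeds and (4.1) give, uniformly in the parameters,

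$$\mu'=e^{\beta(N-1)}(1+o(1)),\qquad t\mu''=-t\frac{\langle d_0,b\rangle}{\|d_0\|^2}+o(1)=13\lambda\theta e^{-2\theta^2}+o(1).$$

By Lemma 2.3, we can choose $(\nu,\theta)$ with $\sigma-t\mu'=0$ and $t\mu''-1=0$. At both junctions the step decreases, so (1.4) holds there too.

*Step 4: monotonicity.* We claim that any two pairs at different positions of the cycle satisfy

$$\Phi:=\langle v-v',x'-x\rangle=-\langle v,x\rangle-\langle v',x'\rangle+\langle v,x'\rangle+\langle v',x\rangle\ge e^{-K/\beta}.\tag{4.4}$$

On one ramp this is clear. The points are at least $c\chi^{-J}$ apart, and the speeds decrease by the factor $e^{-\beta^2}$ from each point to the next.

On one spiral, let $i<j$. By (4.1), $\langle d_i,\xi_j-\xi_i\rangle>0$. Using (4.1) again, and $e^s+e^{-s}\ge2$, we get

$$\Phi\ge e^{-\beta j}\langle d_i-d_j,\xi_j-\xi_i\rangle\ge e^{-\beta j}(1-e^{-\beta^2})\|\xi_j-\xi_i\|^2\ge e^{-K/\beta}.$$

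For the other pairs, (4.2) shows that either of the following conditions suffices:

(a) both $\langle v,x'\rangle$ and $\langle v',x\rangle$ are negligible;

(b) up to an exchange of the two pairs, $\|v'\|\le e^{-c/\beta}\|v\|$, and $\langle v,x'\rangle\ge0$ up to a negligible term.

A spiral point and a ramp point in the same copy satisfy (b), since $\langle d_i,q_n\rangle\ge0$ by (4.1).

Now let $x$ belong to copy $p$ and $x'$ to copy $p+1$. By (4.3) and the Gaussian decay, (a) holds if $x$ is on the ramp, if $x$ has spiral index at most $2N/3$, or if $x'$ has spiral index at least $N/3$. In the remaining cases $x=I_p\xi_i$ with $i>2N/3$.

If $x'=I_{p+1}q_n$, then $x$ is the faster point and $\langle d_i,h^+\rangle\langle q_n,h^-\rangle\ge0$. If $x'=I_{p+1}\xi_j$ with $j<N/3$, then $x'$ is faster by a factor at least $ce^{\beta N/3}$, and $\langle\xi_i,h^+\rangle\langle d_j,h^-\rangle\ge0$. In both cases (4.3) gives (b). This proves (4.4).

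Lemma 2.2 now provides $F$ with $\kappa\le e^{K/\beta}$. Starting from $x^0=I_0\xi_0$ and $\alpha_0=1$, the scheme follows the cycle. Since $t\sim13\beta$, the theorem follows. □

**Corollary 4.2** *For $1<\gamma\le\gamma_0$ there is a constant $K_\gamma$ such that, for all large $\kappa$,*

$$\frac\delta{1+2\log\kappa}\le t^*_\gamma(\kappa)\le\frac{K_\gamma}{\log\kappa}.$$

*Proof.* Combine Theorem 3.1(i) with Theorem 4.1 for $t=K/\log\kappa$. □

Without a limit on growth, the elementary bound is asymptotically exact.

**Theorem 4.3** *We have $t^*_\infty(\kappa)\ge2/\kappa^2$ and $\lim_{\kappa\to\infty}\kappa^2t^*_\infty(\kappa)=2$.*

*Proof.* If $t<2/\kappa^2$, then by (1.2) the steps $\alpha_k$, $k\ge1$, lie in a compact subset of $(0,2\eta/l^2)$. The mappings $P_C(I-\alpha_kF)$ are then uniform contractions with fixed point $p_*$.

For the upper bound, take $C=H=\mathbb C$, regarded as a real space. Fix $\varepsilon\in(0,1)$, let $n$ be a large integer, and put

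$$\omega=\cot(\pi/n),\quad\lambda=1+\mathrm i\omega,\quad\tau=2/|\lambda|^2,\quad\zeta=1-\tau\lambda=e^{-2\pi\mathrm i/n}.$$

By the intermediate value theorem, some $\sigma\in(0,\tau)$ satisfies

$$\sigma(1-\sigma)=\frac{(\tau-\sigma)^3}{(\tau-\sigma)^2+\tau^2\omega^2}.\tag{4.5}$$

Then $\sigma=O(\omega^{-4})$. Set $t=(\tau-\sigma)/(1-\sigma)<\tau$.

Let $s_1=1+1/\varepsilon$ and $s_2=s_1+\log(\omega+1)$. Define $\psi=1+a+\mathrm ib$ on $\mathbb R$ as follows. The function $b$ is $0$ for $s\le1$, equals $\omega$ for $s\ge s_1$, and is affine in between. The function $a$ vanishes outside $[0,s_2]$. It equals $\varepsilon\omega\min\{s,1\}$ on $[0,s_1]$ and $\varepsilon((\omega+1)e^{s_1-s}-1)$ on $[s_1,s_2]$.

The discs with centres $\zeta^j$ and radius $\sigma|\lambda|e^{s_2}=O(\omega^{-2})$ are disjoint for large $n$. Put $Fz=\lambda z$ outside them and at their centres. Elsewhere in the $j$-th disc, put

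$$Fz=\lambda\zeta^j+\psi\Big(\log\frac{|z-\zeta^j|}{\sigma|\lambda|}\Big)(z-\zeta^j).$$

This mapping is continuous and piecewise $C^1$. In the polar frame of a disc, its derivative is

$$\begin{pmatrix}1+a+a'&-b\\b+b'&1+a\end{pmatrix}.$$

On each piece, the symmetric part is at least $(1-\varepsilon)I$, and the norm is at most $|\psi|+|\psi'|\le2+(1+2\varepsilon)\omega$.

The step $\sigma$ takes $\zeta^j$ to $z_j=(1-\sigma\lambda)\zeta^j$, where $Fz_j=(1-\sigma)\lambda\zeta^j$. The quotient (1.2) is $1$. So the next step is $t$, and it leads to $\zeta^{j+1}$. The quotient is now $\operatorname{Re}\frac{\tau-\sigma}{\tau\lambda-\sigma}$, which equals $\sigma/t$ by (4.5). The orbit is therefore periodic.

Thus $t^*_\infty(\kappa)\le2/\omega^2$ whenever $\kappa\ge(2+(1+2\varepsilon)\omega)/(1-\varepsilon)$ and $n$ is large. The ratio of consecutive values of $\omega$ tends to 1. Letting $\kappa\to\infty$ and then $\varepsilon\to0$ completes the proof. □

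**An application.** In the networked system of [1], the users jointly maximize one function. Suppose instead that user $i$ chooses only $x_i$ in a closed convex set $C_i$, and has a differentiable utility $f_i(x_1,\dots,x_m)$ that is concave in $x_i$. Nash equilibria are the solutions of (1.1) with $C=\prod C_i$ and $F=(-\nabla_{x_i}f_i)_i$, which is usually not a gradient.

If this $F$ is strongly monotone and Lipschitz continuous, the main scheme converges R-linearly to the equilibrium. In each round, every user takes one projected gradient step and reports two numbers, the contributions to the numerator and denominator of (1.2). No move is withdrawn.

## 5. Conclusion

For projected steepest descent, the quotient (1.2) alone guarantees asymptotically no more than the elementary damping $2/\kappa^2$. With a sufficiently slow geometric limit on the growth of the step, the critical damping has exact order $1/\log\kappa$, and the main scheme attains this order without knowing $\kappa$.

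Our value of $\delta$ was chosen to keep the proof short and is too small for computation. We have not determined the largest admissible $\gamma$. The results also require $P_C$, and do not cover sets accessible only through general quasi-nonexpansive mappings.
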